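# Bandwidth and Storage Allocation: A Short Self-Contained Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *Bandwidth Allocation Problem* (BAP), requests with fixed time intervals, bandwidths and profits compete for a resource of constant capacity, and a most profitable feasible subset is sought. In the *Storage Allocation Problem* (SAP), each accepted request must also hold one contiguous part of the resource throughout its interval. Bar-Yehuda, Beder and Cohen proved that, for every fixed $\delta>0$, both problems have deterministic polynomial-time algorithms with performance guarantee $(2+1/(e-1))^{-1}-\delta\approx 0.387-\delta$. Their proof for SAP rests on a deep theorem of Buchsbaum et al. on dynamic storage allocation. We give a short proof that assumes only textbook facts about interval coloring and linear programming. It yields the stronger guarantee $1/2-\delta$, which was known by other arguments. The main step packs narrow requests by median cuts and first-fit coloring.

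## 1 Introduction

An instance consists of a resource of capacity 1 and a set $\mathcal I=\{I_1,\dots,I_n\}$ of requests. Request $I_j$ asks for bandwidth $b_j\in(0,1]$ during the nonempty time interval $(s_j,t_j)$, and pays a profit $p_j>0$ if accepted.

In BAP, the accepted requests may use total bandwidth at most 1 at each moment, as when sessions share a link. In SAP, each accepted request also needs a fixed range of addresses, as when threads share a memory. Geometrically, a request is a rectangle of height $b_j$ that slides only vertically, and the accepted rectangles must be placed without overlap in a strip of height 1. In both problems the total profit is to be maximized.

The related *Dynamic Storage Allocation* problem (DSA) asks for the lowest strip that holds all the rectangles. A lower bound on its height is the *load*, the largest total bandwidth requested at one moment.

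### 1.1 Prior Work and Our Contribution

Bar-Noy et al. [1] obtained guarantees of $1/3$ for BAP and $1/7$ for SAP. Calinescu et al. [5] obtained $1/2-\delta$ for BAP with a randomized algorithm. The theorem that we reprove is due to Bar-Yehuda, Beder and Cohen [2, Theorems 2 and 3]: both problems admit a deterministic guarantee of $(2+1/(e-1))^{-1}-\delta$. Their proof iterates a local ratio algorithm over thin slices of the capacity. For SAP it then invokes the DSA algorithms of Gergov [8] and of Buchsbaum et al. [4].

Better guarantees have since been found. For BAP, Chekuri et al. [6] reached $1/2-\delta$ deterministically, and Grandoni et al. [9] gave an approximation scheme. For SAP, Bar-Yehuda et al. [3] reached $1/2-\delta$ with randomization, through a reduction to BAP. Mömke and Wiese extended this guarantee to varying capacities [11] and improved it to $32/63-\delta$ for constant capacity [12].

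The simplest earlier route to the theorem that we know combines [3] with [6]. It solves the wide requests exactly, selects narrow requests by rounding a linear program, and places them using [4]. Nearly all its difficulty lies in the theorem of [4], that sufficiently narrow rectangles can be packed in a height close to their load.

We keep this outline and replace the theorem of [4] by a short argument (Section 4). The result is a complete proof that, for every fixed $\delta>0$, BAP and SAP have deterministic polynomial-time $(1/2-\delta)$-approximation algorithms. The contribution is the proof, not the guarantee.

We take three ideas from Buchsbaum et al.: putting rectangles of equal height into boxes and then boxing the boxes, setting aside the extreme intervals through a point, and grouping the others by one endpoint and then by the other. Two changes, which to our knowledge are new here, make the argument short.

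1. The recursion in [4] cuts time at many points at once and passes the free space of partly filled boxes to its subproblems. We cut at one point, a median of the endpoints of the intervals set aside so far. First-fit coloring then handles all those intervals, and no free space is tracked. Keeping a boundary small by repeatedly splitting it is a familiar device from tree decompositions [13].
2. In [4], boxing has both a multiplicative and an additive loss, and it is iterated with changing parameters and repeated rounding of heights. We round once, to heights that our boxing preserves exactly. Our loss is purely additive, and its total is bounded by a geometric series.

The other ingredients are standard, and we prove them for completeness. The dynamic program for wide requests follows [2, 5, 7]. Rounding a linear program separately in each bandwidth class follows [6, 10].

## 2 Preliminaries

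### 2.1 Problem Formulation

Input numbers are rational and written in binary. The endpoints of the requests divide time into open segments $1,\dots,T$, called *slots*, where $T<2n$. It suffices to check feasibility in the slots. We therefore regard a request as an *interval* of consecutive slots, at which it is *active*.

For a family $\mathcal J$ of intervals, $d_{\mathcal J}(t)$ denotes the number of members active at slot $t$. The *depth* of $\mathcal J$ is $\max_t d_{\mathcal J}(t)$. Its *load* is the maximum over $t$ of the total bandwidth of the members active at $t$. We use *height* as a synonym for bandwidth.

A BAP solution is a set $\mathcal S\subseteq\mathcal I$ of load at most 1. A SAP solution is a set $\mathcal S$ with a *packing*: positions $Y(I_j)\in[0,1-b_j]$ such that the ranges $(Y(I_j),Y(I_j)+b_j)$ of intervals that share a slot are disjoint. Every SAP solution is a BAP solution. We write $p(\mathcal S)$ for the profit of $\mathcal S$ and $\mathrm{OPT}$ for the optimal profit. A *$\rho$-approximation* is a solution of profit at least $\rho\cdot\mathrm{OPT}$.

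Besides the polynomial-time solvability of linear programs, we use two facts.

**Fact 1.** *A family of depth at most $H$ can be colored with $H$ colors so that intersecting intervals get different colors, by coloring greedily in order of first slot. Hence, if all its members have height $h$, it can be packed in a strip of height $Hh$.*

**Fact 2** (total unimodularity [14, Chapter 19]). *Let $A$ be a $0/1$ matrix in which the ones of each column are consecutive, and let $u\ge0$ be an integer vector. Then $\max\{p\cdot z: Az\le u,\ 0\le z\le1\}$ has an integral optimal solution, which can be found in polynomial time.*

### 2.2 Standard heights

Fix an integer $k\ge4$, which controls the accuracy. Put
$$M=(1040k^3)^4,\qquad Q=\{Ma2^i:\ a\in\{1,\dots,2k\},\ i\in\{0,1,2,\dots\}\}.$$
The numbers $1/N$ with $N\in Q$ are the *standard heights*. The constant $M$ is chosen so that
$$\sum_{N\in Q}\frac1N\ \le\ \sum_{N\in Q}80k\,N^{-1/4}\ \le\ 80k\cdot\frac{2k\,M^{-1/4}}{1-2^{-1/4}}\ \le\ \frac1k. \tag{1}$$

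Call $I_j$ *narrow* if $b_j\le1/(kM)$, and *wide* otherwise. For a narrow $I_j$, choose $i\ge0$ so that $y=1/(b_jM2^i)$ lies in $[k,2k)$. Its *rounded height* is the standard height $h_j=1/(M\lfloor y\rfloor2^i)$. Since $h_j/b_j=y/\lfloor y\rfloor$,
$$b_j\le h_j\le(1+1/k)\,b_j. \tag{2}$$

### 2.3 Combining wide and narrow intervals

**Lemma 1.** *For fixed $k$, instances of BAP or SAP in which all intervals are wide can be solved optimally in polynomial time.*

*Proof.* Let $D=kM$. Wide intervals of total bandwidth at most 1 number fewer than $D$.

For SAP we first restrict the positions. Go through an optimal packing in order of increasing position. Lower each rectangle until it rests on the floor or on an earlier rectangle. Every position now lies in the set $P$ of sums of fewer than $D$ bandwidths, and $|P|\le(n+1)^D$.

A *state* at slot $t$ is a feasible solution all of whose intervals are active at $t$, with positions in $P$ in the case of SAP. There are at most $(n|P|+1)^D$ states per slot. Add slots $0$ and $T+1$, which have only the empty state. Join a state at $t$ to a state at $t+1$ if they agree on the acceptance and position of every interval active at both slots. The weight of this arc is the profit of the intervals of the second state that begin at $t+1$.

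Each interval occupies consecutive slots, and feasibility is checked slot by slot. So paths from slot $0$ to slot $T+1$ correspond to feasible solutions (with positions in $P$), and weight equals profit. A heaviest path in this acyclic graph gives an optimal solution. $\square$

**Lemma 2.** *Fix $k$ and $0<\rho\le1$. If BAP or SAP has a polynomial-time $\rho$-approximation algorithm for narrow intervals, then the same problem has a polynomial-time $\rho/2$-approximation algorithm in general.*

*Proof.* Split $\mathcal I$ into its wide part $\mathcal I_w$ and its narrow part $\mathcal I_n$. Solve the first by Lemma 1, approximate the second, and return the better solution. A subset of a feasible solution is feasible, so $\mathrm{OPT}(\mathcal I)\le\mathrm{OPT}(\mathcal I_w)+\mathrm{OPT}(\mathcal I_n)$. The returned profit is at least $\frac12(\mathrm{OPT}(\mathcal I_w)+\rho\,\mathrm{OPT}(\mathcal I_n))\ge\frac\rho2\mathrm{OPT}(\mathcal I)$. $\square$

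## 3 BAP approximation algorithm

We select narrow intervals so as to leave a little spare capacity, which Section 4 will use.

**Lemma 3.** *If all intervals are narrow, one can find in polynomial time a set $\mathcal S$ whose load under the rounded heights is at most $1-1/k$, and whose profit is at least $1-3/k$ times the BAP optimum.*

*Proof.* Compute an optimal solution $x$ of
$$\max\Big\{\sum_jp_jx_j:\ \sum_{j:\,t\in I_j}h_jx_j\le1-\frac2k\ \text{ for all }t,\quad 0\le x\le1\Big\}.$$
By (2) and the inequality $(1-3/k)(1+1/k)\le1-2/k$, the indicator vector of an optimal BAP solution is feasible after scaling by $1-3/k$. Thus $x$ has the required profit.

For each rounded height $1/N$ that occurs, let $X_N(t)$ be the sum of $x_j$ over the intervals of that height active at $t$. Among these intervals, choose a most profitable subset with at most $\lceil X_N(t)\rceil$ members active at each $t$. The restriction of $x$ is a fractional solution of this problem. By Fact 2, the subset can be found in polynomial time and is at least as profitable as that restriction.

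Let $\mathcal S$ be the union of the chosen subsets. Then $p(\mathcal S)\ge\sum_jp_jx_j$. By (1), the total rounded height of its members active at $t$ is at most
$$\sum_N\frac{X_N(t)+1}{N}\le1-\frac2k+\frac1k.\qquad\square$$

**Theorem 1.** *For every fixed $\delta>0$, BAP has a deterministic polynomial-time $(1/2-\delta)$-approximation algorithm.*

*Proof.* Since $b_j\le h_j$, the set of Lemma 3 is a BAP solution. Apply Lemma 2 with $\rho=1-3/k$ and $k\ge\max\{4,3/(2\delta)\}$. $\square$

## 4 SAP approximation algorithm

We show that the whole set selected by Lemma 3 can be packed. If its heights were all equal, Fact 1 would suffice. We reach that situation by repeatedly merging the thinnest rectangles into thicker ones.

**Definition 1.** *An $H$-box is a nonempty family of intervals of depth at most $H$. Its span is the smallest interval containing all its members, and the box is active at the slots of its span. An $H$-boxing of $\mathcal J$ is a partition $\mathcal B$ of $\mathcal J$ into $H$-boxes. We write $d_{\mathcal B}(t)$ for the number of boxes active at $t$.*

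### 4.1 Boxing intervals of equal height

We want $d_{\mathcal B}(t)$ to be close to $d_{\mathcal J}(t)/H$ at every slot. We begin with intervals that share a slot.

**Lemma 4.** *Let $g,H$ be positive integers, and let $\mathcal K$ consist of at most $g^2$ intervals, all active at a slot $c$. One can find in polynomial time an $H$-boxing $\mathcal B$ of $\mathcal K$ such that $d_{\mathcal B}(t)\le d_{\mathcal K}(t)/H+g$ for all $t$, and $d_{\mathcal B}(t)=0$ whenever $d_{\mathcal K}(t)=0$.*

*Proof.* Sort $\mathcal K$ by increasing first slot, and cut the list into groups of size $gH$. Sort each group by decreasing last slot, and cut it into boxes of size $H$. In both steps the last piece may be smaller. There are at most $g$ groups, each with at most $g$ boxes.

All intervals contain $c$, so a box is active only when one of its members is. At most $d_{\mathcal K}(t)/H$ boxes have $H$ members active at $t$. Call the other active boxes *partial*.

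If $t\le c$, the active intervals form a prefix of the first list, so all partial boxes lie in one group. If $t>c$, the active intervals form a prefix of each sorted group, so each group has at most one partial box. In both cases at most $g$ boxes are partial. $\square$

**Lemma 5.** *Let $N\ge1$ and $H\ge2$ be integers, and let $\mathcal J$ have depth at most $N$. One can find in polynomial time an $H$-boxing $\mathcal B$ of $\mathcal J$ such that*
$$d_{\mathcal B}(t)\le d_{\mathcal J}(t)/H+40N^{3/4}\qquad\text{for all }t.$$

*Proof.* Let $r=\lceil N^{1/4}\rceil$ and $m=r^3$. The following procedure works on a *window* $W$ of consecutive slots. It colors some intervals with positive integers and puts *marks* on their endpoints. Marks are counted with multiplicity. We call it on $\{1,\dots,T\}$, with no marks present.

---
**Algorithm 1** $\mathrm{Cut}(W)$

1. If $W$ is empty, return.
2. Choose a slot $c\in W$ with at most half of the marks in $W$ strictly on each side of it.
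3. Let $\mathcal C$ be the set of intervals of $\mathcal J$ that lie inside $W$ and contain $c$.
4. The *fringe* of this call consists of the $m$ members of $\mathcal C$ that start first and the $m$ that end last. (Ties are broken arbitrarily, and the two sets may overlap. If $|\mathcal C|\le m$, take all of $\mathcal C$.) The rest of $\mathcal C$ is the *core*.
5. Give each interval of the fringe, in turn, the least color not yet given to an interval that meets it. Mark its first slot and its last slot.
6. Call $\mathrm{Cut}(\{t\in W:t<c\})$ and $\mathrm{Cut}(\{t\in W:t>c\})$.

---

There are $T$ calls with a nonempty window. An interval inside $W$ either contains $c$ or lies inside exactly one of the two new windows. Hence the fringes and cores partition $\mathcal J$. Let $\mathcal F$ be the union of all fringes.

**Every window holds at most $4m$ marks when its call begins.** This is true for the first call. If it is true for $W$, then each side of $c$ inherits at most $2m$ marks. The new fringe has at most $2m$ intervals. Each contains $c$, so it adds at most one mark to each side. Finally, the recursion on one side puts no marks on the other.

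**Boxing the fringes.** Suppose that $I$ is colored in $\mathrm{Cut}(W)$, and let $t$ be any slot of $I$. A previously colored interval that meets $I$ is of one of three kinds.

- It belongs to the same fringe. There are at most $2m-1$ of these.
- It comes from an earlier call and has an endpoint in $W$. There are at most $4m$ of these.
- It has no endpoint in $W$. Then it contains $W$ and is active at $t$. There are at most $d_{\mathcal F}(t)$ of these.

Thus every member of $\mathcal F$ active at $t$ has color at most $d_{\mathcal F}(t)+6m$.

Divide the colors into blocks $\{1,\dots,H\},\{H+1,\dots,2H\},\dots$. For each block, consider the intersection graph of the intervals with colors in that block, and make each connected component a box. It has depth at most $H$, and its span is the union of its members. So a block contributes at most one box active at $t$, and only if one of its intervals is active at $t$. The number of fringe boxes active at $t$ is therefore at most
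$$\left\lceil\frac{d_{\mathcal F}(t)+6m}{H}\right\rceil\le\frac{d_{\mathcal F}(t)}H+3m+1. \tag{3}$$

**Boxing the cores.** The intervals of a core share a slot, so they number at most $N\le r^4$. Box each core by Lemma 4 with $g=r^2$.

If a core has a member active at $t$, then at least $m$ intervals of its own fringe are active at $t$. These are the $m$ that start first if $t\le c$, and the $m$ that end last if $t>c$. Different fringes have no member in common, so at most $N/m\le r$ cores have a member active at $t$. The other cores contribute no active box. The number of core boxes active at $t$ is therefore at most
$$\frac{d_{\mathcal J}(t)-d_{\mathcal F}(t)}H+r\cdot r^2. \tag{4}$$

Adding (3) and (4) gives $d_{\mathcal B}(t)\le d_{\mathcal J}(t)/H+5r^3$, and $r\le2N^{1/4}$. $\square$

### 4.2 Packing narrow intervals

**Lemma 6.** *For fixed $k$, any family of rectangles with standard heights and load at most $1-1/k$ can be packed in a strip of height 1 in polynomial time.*

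*Proof.* While some height is less than $1/M$, perform the following round. Let $1/N$ be the smallest height present, and write $N=Ma2^i$ as in the definition of $Q$. Put $H=2$ if $i\ge1$, and $H=a$ otherwise. Then $2\le H\le2k$ and $N/H\in Q$. Apply Lemma 5 to the rectangles of height $1/N$. Replace each box by one rectangle that has the span of the box and the standard height $H/N$.

If the load is at most 1 when the round begins, the rectangles of height $1/N$ have depth at most $N$, as Lemma 5 requires. The round then raises the load by at most
$$\frac HN\cdot40N^{3/4}\le80k\,N^{-1/4}.$$
The smallest height increases in every round, so each $N\in Q$ is used at most once. By (1) and induction, the load never exceeds $(1-1/k)+1/k=1$.

At the end all heights equal $1/M$. The depth is thus at most $M$, and Fact 1 gives a packing. Now undo the rounds in reverse order. A box has depth at most $H$, so by Fact 1 its members, of height $1/N$, fit inside the rectangle of height $H/N$ that replaced it.

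No round increases the number of rectangles. If $1/N_0$ is the smallest initial height, there are at most $2k(1+\log_2N_0)$ rounds. The running time is therefore polynomial. $\square$

**Theorem 2.** *For every fixed $\delta>0$, SAP has a deterministic polynomial-time $(1/2-\delta)$-approximation algorithm.*

*Proof.* Given narrow intervals, select $\mathcal S$ by Lemma 3 and pack it with its rounded heights by Lemma 6. Shrinking each height from $h_j$ to $b_j$ keeps the packing feasible. The profit is at least $1-3/k$ times the BAP optimum, which is at least the SAP optimum. Apply Lemma 2 with $\rho=1-3/k$ and $k\ge\max\{4,3/(2\delta)\}$. $\square$

Since $1/2>(2+1/(e-1))^{-1}$, Theorems 1 and 2 imply Theorems 2 and 3 of [2]. In fact the single choice $k=14$ suffices, as it gives the guarantee $11/28>0.392$.

**Remark.** We have not optimized the constants. Our threshold for narrow intervals is of order $k^{-13}$, whereas [4] permits order $k^{-7}$. This raises the constant exponent in the running time of Lemma 1.
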